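# Iterating weak optimal transport with unnormalized kernels: a sweeping flow and its generic collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We iterate the quadratic weak transport problem with unnormalized kernels of Choné, Gozlan and Kramarz. In the small step limit, the initial measure is swept by a moving convex set. For an isotropic target, this set obeys a Gauss curvature type law and shrinks to a point in finite time. We prove that, in every dimension and for an open dense set of initial measures, its final shape is a segment, although balls and regular polytopes give self-similar solutions. For finitely supported initial measures and a wide class of targets, we show that the final dual potential is indecomposable for almost every initial configuration.

## Introduction

The subject of this paper is what happens when the quadratic transport problem of Choné, Gozlan and Kramarz [CGK] is solved repeatedly, each solution providing the datum of the next problem.

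Throughout, $d\ge2$, $\mathbb S$ is the unit sphere of $\mathbb R^d$ and $\sigma$ is its uniform probability measure. For a closed convex set $C$, we write $h_C$ for its support function and $p_C$ for the projection onto it. The relation $\gamma\le_{phc}\nu$ means that $\int h_C\,d\gamma\le\int h_C\,d\nu$ for all compact convex $C$. Only integrals of positively $1$-homogeneous functions against $\nu$ will matter, so we take $\nu$ to be a probability measure on $\mathbb S$.

Given a probability measure $\mu$ and $\tau>0$, consider
$$
\inf_{\mu q=\tau\nu}\ \frac12\int\Big|x-\int y\,q^x(dy)\Big|^2\mu(dx),\tag{1}
$$
where $q$ ranges over nonnegative kernels of arbitrary mass. Suppose that $\mu$ has compact support and that $0\notin\operatorname{conv}\operatorname{supp}\nu$. By [CGK, Theorems 5.4 and 5.7], the optimal map $S(x)=\int y\,q^x(dy)$ is the closest map to the identity in $L^2(\mu)$ whose law is $\le_{phc}\tau\nu$. Moreover,
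$$
S(x)=x-p_C(x)
$$
for a closed convex set $C$ whose support function is a dual optimizer. The description of $S$ as a closest map makes sense for every $\nu$ and every $\mu\in\mathcal P_2(\mathbb R^d)$, and we use it in this generality.

In the economic reading of [CGK], a firm of type $x$ whose employees have total skill $z$ produces $x\cdot z-|z|^2/2$. A mass $\tau$ of workers with skill distribution $\nu$ is hired, and skill $y$ is paid $h_C(y)$. Afterwards, the firm values further workers exactly as a new firm of type $x-S(x)=p_C(x)$ would. If cohorts of workers arrive in succession and firms hire myopically and irreversibly, problem (1) is therefore solved again with $(p_C)_\#\mu$ in place of $\mu$, and so on. Where does this lead, and what becomes of the wage schedule?

We now describe our results.

The first one identifies the limit $\tau\to0$ (Theorem 1.1). The iterates converge to the Wasserstein gradient flow $(\mu_t)$ of
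$$
\mu\longmapsto\int h_{C(\mu)}\,d\nu,\qquad C(\mu)=\overline{\operatorname{conv}}\operatorname{supp}\mu .
$$
The set $C_t=C(\mu_t)$ sweeps the mass that it meets, and $h_{C_t}$ is the wage schedule at time $t$. When $\nu=\sigma$, the functional is half the mean width and the sets $C_t$ decrease. Where $\partial C_t$ is smooth, it moves with normal speed proportional to
$$
\frac{\text{Gauss curvature}}{\text{surface density of the mass swept so far}} .
$$
In the plane, this is an elastic band contracting around a heap of sand. The set $C_t$ reaches the barycenter $m$ of $\mu$ at a finite time $T$.

Under the Gauss curvature flow, every convex body becomes round as it disappears [GH, A, BCD], as Firey [F] conjectured. Our main result is that the accumulation of mass reverses this picture. For $\nu=\sigma$, in every dimension and for an open dense set of $\mu\in\mathcal P_2(\mathbb R^d)$,
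$$
\frac{C_t-m}{T-t}\longrightarrow[a,b]\qquad\text{as }t\uparrow T,
$$
where $[a,b]$ is a nondegenerate segment (Theorem 4.1). The thickness of $C_t$ can be required to vanish faster than any prescribed power of $T-t$, and both ends carry atoms of $\mu_t$. Thus, even when $\mu$ is smooth and skills are perfectly isotropic, two groups of firms end up hiring almost all arriving workers.

The third result deals with finitely many types of firms and more general $\nu$, including skills in the positive orthant (Theorem 3.1). For almost every initial configuration, the rescaled wage schedule converges to an *indecomposable* convex positively $1$-homogeneous function. With two positive skills, it is the maximum of exactly two linear price systems. For centered anisotropic $\nu$, triangles can be stable (Remark 3.1), so isotropy cannot be dropped from the main result.

Three arguments carry the proofs. A trace identity for Gaussian integrals shows that polytopal self-similar solutions of dimension at least two are unstable. A coalescence lemma shows that a small cluster which travels far mostly merges into an atom. Finally, mass placed near the collapse point stays at rest until $C_t$ reaches it, which allows us to perturb the flow arbitrarily late through its initial datum.

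Let us mention the closest earlier work. The single step is due to [CGK], following Gozlan and Juillet [GJ]. A related static problem for planar convex sets appears in [LM], and barycentric transport is connected with sticky particles in [GNT]. Sweeping by a *prescribed* moving set goes back to Moreau [M]; see [DMS] for measures. Our construction of the flow uses Brezis' theory [Br] in Lagrangian form, as in [CSS]. For finitely many equal masses in the plane and $\nu=\sigma$, the motion up to the first collision is the gathering rule of Bellaiche and Bruckstein [BB] with unlimited visibility. They prove gathering in finite time. Bungert and Burger [BuB] show that subsequential extinction profiles of homogeneous gradient flows are nonlinear eigenvectors, and Lemma 2.1 adapts their computation. Neither work determines which profiles generically occur. To our knowledge, the iteration of (1) has not been studied before.

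Section 1 constructs the flow. Section 2 treats the rescaling at time $T$ and the formation of atoms. Section 3 is devoted to finitely supported measures, and Section 4 proves the main theorem. Two technical lemmas are proved in the Appendix.

## 1. The sweeping flow

In this section, we recognize the solution of (1) as a proximal step. We then pass to the limit, compute the velocities and give examples.

### 1.1. Definition and first properties

Let $H=L^2(\Omega,\mathbb P;\mathbb R^d)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $X\in H$, let $K(X)$ be the closed convex hull of the support of its law, and put
$$
J(X)=\int h_{K(X)}\,d\nu=\int\operatorname{ess\,sup}(X\cdot y)\,\nu(dy).
$$
This functional is convex, positively $1$-homogeneous and finite on bounded variables. It is lower semicontinuous by Fatou's lemma. With $\bar y=\int y\,\nu(dy)$, we have $J(X+a)=J(X)+a\cdot\bar y$. Hence $\partial J(\lambda X+a)=\partial J(X)$ for $\lambda>0$ and $a\in\mathbb R^d$.

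**Lemma 1.1.** *We have $V\in\partial J(X)$ if and only if*

1. *$\operatorname{Law}(V)\le_{phc}\nu$;*
2. *$V\cdot X=h_{K(X)}(V)$ almost surely, that is, $V$ is an outer normal to $K(X)$ at $X$;*
3. *$\mathbb E\,h_{K(X)}(V)=\int h_{K(X)}\,d\nu<\infty$.*

*Proof.* By homogeneity, $V\in\partial J(X)$ means that $V\in\partial J(0)$ and $\langle V,X\rangle=J(X)$. Assume condition 1. Exhausting $K(Y)$ by compact convex subsets gives, for every $Y\in H$,
$$
\langle V,Y\rangle\le\mathbb E\,h_{K(Y)}(V)\le J(Y),
$$
so $V\in\partial J(0)$. Conversely, let $V\in\partial J(0)$ and let $C$ be compact and convex. Choose a measurable $Y\in C$ with $V\cdot Y=h_C(V)$. Then $\mathbb E\,h_C(V)\le J(Y)\le\int h_C\,d\nu$. Finally, conditions 2 and 3 express equality in the display for $Y=X$. ∎

Let $Y$ minimize $\frac12\|Y-X\|^2+\tau J(Y)$, so that $S=X-Y\in\tau\partial J(Y)$. By Moreau's decomposition, $S$ is the projection of $X$ onto
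$$
\tau\partial J(0)=\{S':\operatorname{Law}(S')\le_{phc}\tau\nu\}.
$$
By condition 2, $Y=p_{K(Y)}(X)$. Thus one step of our iteration is exactly the proximal map $(I+\tau\partial J)^{-1}$.

**Theorem 1.1.** *Let $X_0\in H$ have law $\mu$.*

*(a) The limit $X_t=\lim_{k\to\infty}(I+\frac tk\partial J)^{-k}X_0$ exists in $H$. It is the only continuous curve issued from $X_0$, locally Lipschitz on $(0,\infty)$, such that $X_t$ and $V_t=-\dot X_t$ satisfy the conditions of Lemma 1.1 for almost every $t$.*

*(b) For $t\le t'$, the variable $X_{t'}$ is a $1$-Lipschitz function of $X_t$. The law $\mu_t$ of $X_t$ depends only on $\mu$, and the maps $\mu\mapsto\mu_t$ form a semigroup of $W_2$-nonexpansive maps.*

*(c) If $\nu=\sigma$, the sets $C_t=K(X_t)$ are nonincreasing.*

*Proof.* Part (a) is the theory of gradient flows of convex lower semicontinuous functionals [Br, Chapters III and IV]. That theory also gives the following facts, which we use freely:

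- the right derivative $-V_t$ exists for every $t>0$, and $V_t\in\partial J(X_t)$;
- $\|V_t\|$ is nonincreasing;
- $t\mapsto J(X_t)$ is locally Lipschitz on $(0,\infty)$, with derivative $-\|V_t\|^2$ almost everywhere;
- the distance in $H$ between two solutions is nonincreasing.

The conditions of Lemma 1.1 involve only the joint law of $(X,V)$. Each step is therefore a projection $p_C$ determined by the current law. Compositions of projections are $1$-Lipschitz, so (b) follows from the Arzelà–Ascoli theorem and the use of an optimal coupling.

Let $\nu=\sigma$. By the Sudakov–Fernique inequality, $1$-Lipschitz maps do not increase mean width. Replacing the proximal point $Y$ of $X$ by $p_{K(X)}(Y)$ thus increases neither $J(Y)$ nor $\|Y-X\|$. By uniqueness, $Y\in K(X)$ almost surely, which gives (c). ∎

We refer to points of $\Omega$ as particles. By (b), particles that have met stay together, and $V_t$ is a function of $X_t$. Note also that $a+\lambda X_{t/\lambda}$ is a solution whenever $X_t$ is.

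### 1.2. The velocity field

If $C$ is compact and convex, then for $\sigma$-almost every $y$ the form $x\mapsto x\cdot y$ has a unique maximizer $\nabla h_C(y)$ on $C$. The next lemma says that each worker joins the highest bidder.

**Lemma 1.2.** *Assume that $\nu\ll\sigma$, that $C=K(X)$ is compact and that $V\in\partial J(X)$. For every Borel map $g:\mathbb R^d\to\mathbb R^d$ bounded on $C$,*
$$
\mathbb E[V\cdot g(X)]=\int y\cdot g(\nabla h_C(y))\,\nu(dy).\tag{2}
$$

*Proof.* Both sides are integrals of $g$ against finite vector measures, so we may assume that $g$ is continuous. Whenever the maximizer is unique, $\varepsilon\mapsto\operatorname{ess\,sup}\,(X+\varepsilon g(X))\cdot y$ has derivative $y\cdot g(\nabla h_C(y))$ at $0$. By dominated convergence, the right side of (2) is the two-sided derivative of $J(X+\varepsilon g(X))$ at $0$. The subgradient inequality, used for both signs of $\varepsilon$, concludes. ∎

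For $\nu=\sigma$ and smooth $\partial C_t$, formula (2) is the curvature law of the Introduction.

We shall also use the following inequality. If $\mathbb P(A)>0$ and $m_A=\mathbb E[X\mid A]$, then
$$
h_{K(X)}(y)-m_A\cdot y\ \ge\ \tfrac12\,\mathbb E\big[\,|(X-m_A)\cdot y|\ \big|\ A\big].\tag{3}
$$
Indeed, a centered real variable $\xi$ satisfies $\operatorname{ess\,sup}\xi\ge\mathbb E\xi_+=\frac12\mathbb E|\xi|$.

### 1.3. Examples

Take $\nu=\sigma$ and put $\kappa=\int(y_1)_+\,\sigma(dy)$.

*Atoms on a line.* If $\mu$ has finitely many atoms on a line, it stays on that line. By (2), an extreme atom of mass $p$ moves inward at speed $\kappa/p$. The other atoms rest until they are absorbed.

*Symmetric data.* By uniqueness, the flow preserves the symmetries of $\mu$. If $\mu$ is rotation invariant, every $C_t$ is a ball. Equal masses at the vertices of a regular polytope shrink homothetically. Theorem 4.1 therefore cannot hold for all $\mu$.

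## 2. Behavior near the collapse time

In this section we assume that $\nu=f\sigma$ with $f$ bounded, and that $\mu$ is not a Dirac mass. We also assume that either $\bar y=0$ or $\Omega$ is finite.

### 2.1. Rescaling

Write $X^\circ=X-\mathbb EX$. There is $c_0>0$ such that $J(X^\circ)\ge c_0\|X^\circ\|$. For finite $\Omega$, this follows from (3). For $\bar y=0$, comparison of $K(X)$ with its chords gives the stronger bound
$$
J(X)\ge c_0\operatorname{diam}K(X),\qquad c_0=\min_{|u|=1}\int(u\cdot y)_+\,\nu(dy).\tag{4}
$$
In both cases, $C_t$ is compact for $t>0$. Put
$$
r(t)=\|X_t^\circ\|,\qquad T=\inf\{t:r(t)=0\},\qquad\Lambda(t)=J(X_t^\circ)/r(t).
$$

**Lemma 2.1.** *The function $\Lambda$ is nonincreasing on $(0,T)$, $\dot r=-\Lambda$, and $T\le r(0)/c_0$. Let $o$ be the constant value of $X_T$, and set*
$$
Z_t=\frac{X_t-o}{T-t}.
$$
*Then $c_0\le\|Z_t^\circ\|\le\Lambda(t)$. As $t\uparrow T$, $\|Z_t^\circ\|$ converges and $\|V_t-Z_t\|\to0$.*

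*Proof.* Since $\mathbb EV_t=\bar y$, we have $r\dot r=-\langle V_t^\circ,X_t^\circ\rangle=-J(X_t^\circ)$ and $\frac d{dt}J(X_t^\circ)=-\|V_t^\circ\|^2$. Hence $\dot r=-\Lambda\le-c_0$. By the Cauchy–Schwarz inequality, $\dot\Lambda=(\Lambda^2-\|V_t^\circ\|^2)/r\le0$. Let $\lambda$ be the limit of $\Lambda$ at $T$. Then
$$
\|Z_t^\circ\|=\frac1{T-t}\int_t^T\Lambda\ \longrightarrow\ \lambda,\qquad
\frac1{T-t}\int_t^T\|V_u^\circ\|^2du=J(Z_t^\circ)=\Lambda(t)\|Z_t^\circ\|\ \longrightarrow\ \lambda^2 .
$$
The first identity also gives the bounds on $\|Z_t^\circ\|$. As $\|V_t^\circ\|$ is monotone, it tends to $\lambda$. Finally $\mathbb EZ_t=\bar y$, so
$$
\|V_t-Z_t\|^2=\|V_t^\circ\|^2-2J(Z_t^\circ)+\|Z_t^\circ\|^2\longrightarrow0 .\qquad∎
$$

A prime will denote differentiation in the variable $s=-\log(T-t)$. Then
$$
Z'=Z-V,\qquad V\in\partial J(Z).\tag{5}
$$

**Remark 2.1.** The history of wages determines the distribution of firms. Indeed, for $\varphi\in C^1$ with bounded gradient, integrating (2) in time gives
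$$
\int\varphi\,d\mu=\varphi(o)+\int_0^T\!\!\int y\cdot\nabla\varphi(\nabla h_{C_t}(y))\,\nu(dy)\,dt .
$$

### 2.2. Formation of atoms

The next lemma makes no assumption on the particles outside the cluster under consideration.

**Lemma 2.2.** *For all $\varepsilon,\ell>0$ there is $\delta>0$, depending only on $\varepsilon,\ell,d$ and $\|f\|_\infty$, with the following property. Let $t\ge0$, $\tau>0$, and let $A$ be an event of positive probability such that*
$$
\operatorname{diam}X_t(A)\le\delta\tau,\qquad\big|\mathbb E[X_{t+\tau}-X_t\mid A]\big|\ge\ell\tau .
$$
*Then $X_{t+\tau}$ is constant on an event $A'\subset A$ with $\mathbb P(A\setminus A')\le\varepsilon$.*

*Proof.* By scaling, take $t=0$ and $\tau=1$. We may assume $\mathbb P(A)\ge\varepsilon$. For an event $B$, write
$$
m_B(t)=\mathbb E[X_t\mid B],\qquad v_B(t)=\mathbb E\big[|X_t-m_B(t)|^2\mathbf 1_B\big].
$$

**Step 1.** Suppose that $\mathbb P(B)\ge\varepsilon/2$ and $\operatorname{diam}X_{t_0}(B)\le\eta$. We show that, for $t_0\le t_1\le1$,
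$$
v_B(t_1)\le\eta^2\exp\big(-c\,|m_B(t_1)-m_B(t_0)|^2/\eta\big),\tag{6}
$$
where $c>0$ depends only on $\varepsilon,d,\|f\|_\infty$.

Fix $t>t_0$ and write $\mathbb P(B\mid X_t)=\theta(X_t)$ with $0\le\theta\le1$. Put $\nu_B=\theta(\nabla h_{C_t})\,\nu$ and $\alpha=\nu_B(\mathbb S)$. Since $V_t$ is a function of $X_t$, formula (2) gives
$$
\mathbb E[\mathbf 1_BV_t\cdot g(X_t)]=\int y\cdot g(\nabla h_{C_t}(y))\,\nu_B(dy).
$$
Constant maps $g$ give $\alpha\ge\mathbb P(B)|\dot m_B|$. The choice $g(x)=x-m_B$, together with (3), gives
$$
-\dot v_B=2\int\big(h_{C_t}(y)-m_B\cdot y\big)\,\nu_B(dy)\ \ge\ \mathbb E\Big[\int|(X_t-m_B)\cdot y|\,\nu_B(dy)\ \Big|\ B\Big].
$$
For a unit vector $u$, we have $\nu_B(|u\cdot y|\le\rho)\le c_1\rho$ with $c_1=c_1(d,\|f\|_\infty)$. Taking $\rho=\alpha/(2c_1)$ yields $\int|u\cdot y|\,d\nu_B\ge\alpha^2/(4c_1)$. Moreover, $|X_t-m_B|\le\eta$ on $B$ by Theorem 1.1(b). Hence
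$$
\dot v_B\le-c\,|\dot m_B|^2\,v_B/\eta .
$$
Integration and the Cauchy–Schwarz inequality give (6).

**Step 2.** We iterate in the manner of De Giorgi. Let $\delta\le\ell/12$, $\delta_k=8^{-k}\delta$ and $\ell_k=2^{-k-2}\ell$. Starting from $t_0=0$ and $A_0=A$, we construct increasing times $t_k\le1$ and decreasing events $A_k$ such that
$$
\operatorname{diam}X_{t_k}(A_k)\le\delta_k,\qquad\mathbb P(A\setminus A_k)\le\sum_{j<k}2^{-j-2}\varepsilon,\qquad|m_{A_k}(t_k)-m_A(0)|\le\sum_{j<k}(\ell_j+\delta_j).
$$
Suppose this holds at rank $k$. Since $|m_{A_k}(1)-m_A(1)|\le\delta$, we have
$$
|m_{A_k}(1)-m_{A_k}(t_k)|\ge\ell/2-3\delta\ge\ell_k .
$$
So there is $t_{k+1}\in(t_k,1]$ with $|m_{A_k}(t_{k+1})-m_{A_k}(t_k)|=\ell_k$. Set
$$
A_{k+1}=A_k\cap\{|X_{t_{k+1}}-m_{A_k}(t_{k+1})|\le\delta_{k+1}/2\}.
$$
By (6) and Chebyshev's inequality,
$$
\mathbb P(A_k\setminus A_{k+1})\le256\exp\big(-c\,2^k\ell^2/(16\delta)\big).
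$$
For $\delta$ small, this is at most $2^{-k-2}\varepsilon$ for every $k$. The three conditions then hold at rank $k+1$. Finally, $X_1$ is constant on $A'=\bigcap_kA_k$. ∎

**Corollary 2.1.** *Let $t_j\uparrow T$ and $z\ne0$. Let $A_j$ be events with $\inf_j\mathbb P(A_j)>0$ and $\sup_{A_j}|Z_{t_j}-z|\to0$. Put $t_j'=(t_j+T)/2$. Then $X_{t'_j}$ is constant on events $A_j'\subset A_j$ with $\mathbb P(A_j\setminus A_j')\to0$.*

*Proof.* By (5) and Lemma 2.1, $\|Z_{t_j'}-Z_{t_j}\|\to0$. Therefore the conditional mean on $A_j$ of
$$
\frac{X_{t_j}-X_{t'_j}}{t'_j-t_j}=2Z_{t_j}-Z_{t_j'}
$$
tends to $z$. Apply Lemma 2.2 with $\ell=|z|/2$ and arbitrary $\varepsilon$. ∎

## 3. The case of finitely many types

This section determines the final shape for almost every finite configuration.

### 3.1. Framework and statement

Let $\Omega=\{1,\dots,n\}$, $n\ge2$, with fixed masses $p_i>0$, so that $H=(\mathbb R^d)^n$. Assume that $\nu=f\sigma$, where $f$ is continuous and globally subanalytic. For instance, $f$ may be real analytic or semialgebraic. We also assume one of the following:

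- **(H1)** $\bar y=0$;
- **(H2)** $y\cdot y'>0$ for all $y,y'\in\operatorname{supp}\nu$.

Condition (H2) holds when $\operatorname{supp}\nu$ lies in the open positive orthant.

Let $\mathcal Z$ be the conical hull of $\operatorname{supp}\nu$. It equals $\mathbb R^d$ under (H1). A convex positively $1$-homogeneous function $h:\mathcal Z\to\mathbb R$ is called *indecomposable* if, whenever $h=h_1+h_2$ with $h_1,h_2$ of the same kind, $h_1$ is a multiple of $h$ plus a linear form. For $\mathcal Z=\mathbb R^d$, this is Minkowski indecomposability of the corresponding convex set.

**Theorem 3.1.** *For Lebesgue almost every $X_0\in(\mathbb R^d)^n$, the configuration $Z_t$ converges to some $Z$ as $t\uparrow T$. The polytope $P=K(Z)$ is not a point, and:*

*(i) $h_P$ is indecomposable on $\mathcal Z$;*

*(ii) if $d=2$, then $P$ is a segment under (H2), and a segment or a triangle under (H1);*

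*(iii) if $\nu=\sigma$, then $P$ is a segment, in every dimension.*

The flow is not injective, so collisions could a priori send a set of positive measure into an exceptional set. The first lemma excludes this.

For a partition $\mathcal Q$ of $\Omega$ into at least two classes, let $H_{\mathcal Q}$ be the space of configurations that are constant on each class. Let $U_{\mathcal Q}\subset H_{\mathcal Q}$ consist of those for which different classes occupy different points. Call a Borel set $E\subset\bigcup_{\mathcal Q}U_{\mathcal Q}$ *negligible* if each $E\cap U_{\mathcal Q}$ is Lebesgue null in $H_{\mathcal Q}$.

**Lemma 3.1.** *If $E$ is negligible and $t>0$ is rational, then $\{X_0:X_t\in E\}$ is negligible.*

**Lemma 3.2.** *The function $J$ is $C^1$ on the set of configurations of distinct points. It is $C^2$ near each such configuration having no three collinear points. It is also definable in an o-minimal structure.*

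Both lemmas are proved in the Appendix.

### 3.2. Instability in the isotropic case

Let $H^\circ$ be the space of centered configurations, and let $\mathcal R=J/\|\cdot\|$ on $H^\circ\setminus\{0\}$. At a critical point $Z$ near which $\mathcal R$ is $C^2$, the function
$$
G=J-\mathcal R(Z)\|\cdot\|\tag{7}
$$
has zero gradient, and its Hessian is $\|Z\|$ times that of $\mathcal R$.

**Lemma 3.3.** *Let $\nu=\sigma$, and let $Z$ be such a critical point with $\dim K(Z)\ge2$. Then the Hessian of $\mathcal R$ at $Z$ has a negative eigenvalue.*

*Proof.* For positive definite matrices $M$, put
$$
\phi(M)=J(M^{1/2}Z),\qquad\psi(M)=\|M^{1/2}Z\|=(\operatorname{tr}M\Sigma)^{1/2},\qquad\Sigma=\mathbb E[Z\otimes Z].
$$
Let $\Delta$ be the Laplacian on symmetric matrices for the Hilbert–Schmidt norm.

We have $\phi(M)=c_d\int h_{K(Z)}\,d\gamma_M$, where $\gamma_M$ is the centered Gaussian density with covariance $M$. By the heat equation,
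$$
D^2\phi(I)(B,B)=\sum Q_{ijkl}B_{ij}B_{kl},\qquad Q_{ijkl}=\frac{c_d}4\int h_{K(Z)}\,\partial_{ijkl}\gamma_I .
$$
The tensor $Q$ is totally symmetric, and $\phi(tI)=\sqrt t\,\phi(I)$. Therefore
$$
\Delta\phi(I)=\sum Q_{ijij}=\sum Q_{iijj}=D^2\phi(I)(I,I)=-\tfrac14J(Z).
$$
Direct differentiation gives $\Delta\psi(I)=-\frac14\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^{3/2}$. Consequently,
$$
\Delta\big(\phi-\mathcal R(Z)\psi\big)(I)=-\frac{J(Z)}4\Big(1-\frac{\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2}\Big).
$$
This is negative because $\Sigma$ has rank at least two. Since $\nabla G(Z)=0$, the chain rule shows that the Hessian of $G$ is negative in some direction $BZ$. ∎

### 3.3. Proof of Theorem 3.1

It suffices to find, for every $n$ and every choice of masses, a null Borel set $E\subset H$ with the following property. The conclusions hold for each solution whose particles are distinct on some interval $(t_0,T)$ and which avoids $E$ at all rational times of that interval.

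Indeed, each $H_{\mathcal Q}$ is itself a particle system, so these sets together define a negligible set. By Lemma 3.1, almost every solution avoids it at all rational times. Moreover, the partition into coinciding particles is constant near $T$.

**Step 1: the exceptional set.** Consider a critical point of $\mathcal R$ on the unit sphere of $H^\circ$, near which $\mathcal R$ is $C^2$ and at which the Hessian has a negative eigenvalue. By the center-stable manifold theorem [Sh, Theorem III.7], it has a neighborhood $O$ in the sphere with the following property. All points whose forward trajectory under $-\nabla\mathcal R$ stays in $O$ lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover these critical points. This way of avoiding saddles is standard; see for instance [LSJR].

Let $E_1$ be the set of $X$ such that $X^\circ/\|X^\circ\|$ lies on one of the corresponding submanifolds. Let $E_2$ be the set of $X$ such that $x_i-\mathbb EX\in\mathbb R\bar y$ for some $i$. Both sets are null, the second because $d\ge2$. We take $E=E_1\cup E_2$ and consider a solution as above.

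**Step 2: convergence.** The curve $W_t=X_t^\circ/r(t)$ solves $\dot W=-\nabla\mathcal R(W)/r$, and $\int^Tdt/r=\infty$. Kurdyka's theorem [K, Theorem 2] states that gradient trajectories of a $C^1$ definable function on a bounded open set have finite length. By Lemma 3.2, it applies to $\mathcal R$ on the centered configurations of distinct points with norm in $(\frac12,2)$. So $W_t$ converges. By Lemma 2.1,
$$
Z_t\to Z=(z_1,\dots,z_n),\qquad Z^\circ\ne0,\qquad Z\in\partial J(Z).
$$
By Corollary 2.1, the nonzero $z_i$ are pairwise distinct, since two particles with the same nonzero limit would merge before $T$. Let $N_i=\{y:z_i\cdot y=h_P(y)\}$. Formula (2) gives
$$
p_iz_i=\int_{N_i}y\,\nu(dy)\qquad\text{whenever }z_i\ne0.\tag{8}
$$
If (H1) holds and $P$ is a segment, there is nothing left to prove. We exclude this case from now on.

**Step 3: no $z_i$ vanishes.** Suppose that $z_i=0$. We show that $x_i(t)=o$ for $t$ near $T$. This gives $x_i(t)-\mathbb EX_t=-(T-t)\bar y$, so that $X_t\in E_2$, a contradiction.

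Assume (H2) and choose $j$ with $z_j\ne0$. By (8), $z_j\cdot y$ is bounded below by a positive constant on $\operatorname{supp}\nu$. For $t$ near $T$, particle $j$ thus outbids particle $i$ for every $y\in\operatorname{supp}\nu$. By (2), particle $i$ is at rest, hence located at $o$.

Assume (H1), so that $\dim P\ge2$. Two of the vectors $z_j(t)$ then converge to linearly independent limits. If particle $i$ is the maximizer in direction $y\in\mathbb S$, inequality (3) gives
$$
\sum_jp_j|z_j(t)\cdot y|\le2|z_i(t)|.
$$
So $y$ lies in two uniformly transversal slabs of width $O(|z_i(t)|)$. Such directions have $\nu$-measure $O(|z_i(t)|^2)$. By (2) and (5),
$$
z_i'=z_i+O(|z_i|^2).
$$
Hence $|z_i(t)|$ is eventually nondecreasing. As it tends to zero, it vanishes for $t$ near $T$.

**Step 4: conclusion.** By (8), each $N_i$ has positive $\nu$-measure. The $z_i$ are therefore distinct vertices of $P$, and no three of them are collinear. So $\mathcal R$ is $C^2$ near its critical point $Z^\circ$. Since the solution avoids $E_1$, the Hessian of $\mathcal R$ at $Z^\circ$ is positive semidefinite. For $\nu=\sigma$, this contradicts Lemma 3.3. Only the segment case excluded in Step 2 can then occur, which proves (iii).

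Now let $h_P=h_1+h_2$ on $\mathcal Z$, with $h_1,h_2$ convex and positively $1$-homogeneous. The convex cones $N_i\cap\mathcal Z$ have nonempty interior and cover $\mathcal Z$. On each of them, $h_1$ is both convex and concave, so it equals a linear form $\xi_i\cdot y$. By convexity, $h_1(y)=\max_i\xi_i\cdot y$ on $\mathcal Z$. With $\Xi=(\xi_i)$, it follows that
$$
J(Z^\circ+u\,\Xi^\circ)=J(Z^\circ)+uJ(\Xi^\circ),\qquad u\ge0 .
$$
Unless $\Xi^\circ\in\mathbb RZ^\circ$, the function (7) associated with $Z^\circ$ thus has a negative second derivative in the direction $\Xi^\circ$. Hence $\xi_i=cz_i+e$ for some $c\in\mathbb R$ and $e\in\mathbb R^d$. This proves (i).

Finally, let $d=2$. The indecomposable planar convex sets other than points are the segments and the triangles [Sch, Section 3.2]. Under (H2), $\mathcal Z$ is an acute sector, on which $h_P$ is a linear form plus $n-1$ hinge functions with distinct interior kinks. So $n=2$, and (ii) follows. ∎

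**Remark 3.1.** Triangles do occur on open sets of configurations. Take $d=2$ and three equal masses. Let $\nu_0$ be uniform on three unit vectors $u_k$ with sum zero, and let $Z=(-u_1,-u_2,-u_3)$. For $X$ near $Z$,
$$
J(X)=\tfrac12\langle X,Z\rangle+\tfrac16\sum_k|(x_i-x_j)\cdot u_k|,\qquad\{i,j,k\}=\{1,2,3\}.
$$
On $H^\circ$, the last sum is a seminorm with kernel $\mathbb RZ$. So $Z$ is a strict local minimizer of $\mathcal R$ on the unit sphere.

Now let $\nu$ be a centered measure with analytic density, weakly close to $\nu_0$. The corresponding quotient is uniformly close to the previous one, and it decreases along the flow. Solutions starting near $Z$ therefore keep a nearly equilateral shape until time $T$.

## 4. Generic collapse for isotropic skills

From now on $\nu=\sigma$. Then $o$ is the barycenter $m$ of $\mu$, and $c_0=\kappa$ in (4). The main result of the paper is the following.

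**Theorem 4.1.** *For every $k\ge1$ there is an open dense subset $\mathcal U_k$ of $(\mathcal P_2(\mathbb R^d),W_2)$ with the following property. For each $\mu\in\mathcal U_k$, we have $T>0$ and there are nonzero vectors $a,b$ of opposite directions such that, as $t\uparrow T$:*

*(i) $(C_t-m)/(T-t)\to[a,b]$ in the Hausdorff distance;*

*(ii) $C_t$ lies within distance $O((T-t)^k)$ of the line $m+\mathbb Ra$;*

*(iii) $\mu_t$ has two atoms whose rescaled positions tend to $a$ and $b$, and whose masses tend to $\kappa/|a|$ and $\kappa/|b|$.*

By Baire's theorem, (ii) holds for all $k$ simultaneously on a dense $G_\delta$ set.

### 4.1. Two heavy atoms force a segment

**Proposition 4.1.** *For all $L,k\ge1$ there is $\varepsilon>0$ with the following property. Suppose that at some time $t_0\in(0,T)$ we have $\Lambda(t_0)\le L$, and that $X_{t_0}$ is constant on each of two disjoint events $A,B$ with $\mathbb P(A\cup B)\ge1-\varepsilon$. Then conclusions (i)–(iii) of Theorem 4.1 hold.*

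*Proof.* We take $m=0$ and $t\in[t_0,T)$. By Lemma 2.1, $\|Z_t\|\ge\kappa$ and $J(Z_t)\le L^2$. So $P_t=K(Z_t)$ contains $0$ and has diameter at most $D=L^2/\kappa$.

Let $a(t),b(t)$ be the values of $Z_t$ on $A,B$. We have
$$
\kappa^2\le\mathbb E|Z_t-a(t)|^2\le|a(t)-b(t)|^2\,\mathbb P(B)+\varepsilon D^2,
$$
and likewise with the roles of $A$ and $B$ exchanged. For $\varepsilon$ small, both events therefore have positive probability and $|a(t)-b(t)|\ge\kappa/2$.

**Step 1: flattening.** For a unit vector $w$, let $\Pi_w$ be the projection onto $w^\perp$. Put
$$
q(t)=\min_{|w|=1}\|\Pi_wZ_t\|^2 .
$$
Let $w=w(t)$ be a minimizer, and let $\rho(t)=\max_{x\in P_t}|\Pi_wx|$. We omit the variable $t$ for the moment.

Since $Z$ is centered, $q$ is the least mean square distance from $Z$ to an affine line. For $x\in P_t$, we have $|(b-a)\wedge(x-a)|\le4D\rho$. So $x$ is within $8D\rho/\kappa$ of the line through $a$ and $b$. As $Z$ lies on this line with probability at least $1-\varepsilon$,
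$$
q\le\varepsilon\,(8D/\kappa)^2\rho^2.\tag{9}
$$

Next, let $x_\pm$ maximize $\pm x\cdot w$ on $P_t$. Then $J(Z-\Pi_wZ)=\kappa\,(x_+-x_-)\cdot w$. The range of three real numbers is half the sum of their mutual distances. Comparing $P_t$ with a triangle thus gives, for every $x\in P_t$,
$$
J(Z)\ge\frac\kappa2\big(|x_+-x_-|+|x_+-x|+|x-x_-|\big).
$$
We apply to each side the inequality $|u|\ge|u\cdot w|+|\Pi_wu|^2/(2D)$, valid for $|u|\le D$. This yields
$$
J(Z)-J(Z-\Pi_wZ)\ge\frac\kappa{4D}|\Pi_w(x-x_+)|^2 .
$$
Either $x=0$ or a point realizing $\rho$ satisfies $|\Pi_w(x-x_+)|\ge\rho/2$. By the subgradient inequality,
$$
\langle V,\Pi_wZ\rangle\ge J(Z)-J(Z-\Pi_wZ)\ge\frac\kappa{16D}\,\rho^2.\tag{10}
$$

The function $q$ is locally Lipschitz. By (5), (9) and (10), for almost every $s$,
$$
q'=2q-2\langle V,\Pi_wZ\rangle\le(2-c/\varepsilon)\,q,
$$
where $c>0$ depends only on $L$ and $d$. For $\varepsilon$ small we get $q'\le-4kq$, hence $q=O((T-t)^{4k})$. The left side of (10) is at most $\|V_{t_0}\|\sqrt q$. Therefore $\rho=O((T-t)^k)$.

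**Step 2: convergence of the axis.** Let $t\le t'\le(t+T)/2$. Since $C_{t'}\subset C_t$, we have $P_{t'}\subset2P_t$. The vector $a(t')-b(t')$ has length at least $\kappa/2$. It lies within $4\rho(t)$ of $\mathbb Rw(t)$ and within $2\rho(t')$ of $\mathbb Rw(t')$. So these two lines form an angle $O((T-t)^k)$.

Summing over dyadic scales, the lines converge at this rate to a line $\mathbb Rw_\infty$. The set $P_t$ lies within $O((T-t)^k)$ of this line, which gives (ii) once (i) is proved.

**Step 3: convergence of the endpoints.** The mass of the atom of $\mu_t$ carrying $A$ is nondecreasing in $t$. Let $p_A>0$ be its limit, and define $p_B$ similarly.

Take $t_j\uparrow T$ such that $P_{t_j}$, $\operatorname{Law}(Z_{t_j})$, $a(t_j)$ and $b(t_j)$ converge, with limits $P$, $\zeta$, $a$ and $b$. Then $P=[e_-,e_+]$ is a nondegenerate segment of $\mathbb Rw_\infty$, which we orient along $w_\infty$. We have $\nabla h_{P_{t_j}}\to\nabla h_P$ almost everywhere and $\|V_{t_j}-Z_{t_j}\|\to0$. Passing to the limit in (2), for continuous $g$, gives
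$$
z\,\zeta(dz)=\kappa\,w_\infty\,(\delta_{e_+}-\delta_{e_-}).\tag{11}
$$
Thus $e_\pm\ne0$ and $\zeta(\{e_\pm\})=\kappa/|e_\pm|\ge\kappa/D$. Since $\zeta(\{a,b\})\ge1-\varepsilon$, taking $\varepsilon<\kappa/D$ forces $\{a,b\}=\{e_-,e_+\}$.

Choose $\delta_j\to0$, with $\delta_j\ge|a(t_j)-a|$, so slowly that the events $A_j=\{|Z_{t_j}-a|\le\delta_j\}$ satisfy $\mathbb P(A_j)\to\zeta(\{a\})$. They contain the atom carrying $A$ at time $t_j$, so $p_A\le\zeta(\{a\})$. For large $j$, the events $A_j'$ of Corollary 2.1 meet $A$ in positive measure. They therefore belong to the atom carrying $A$ at time $t'_j$, which gives the reverse inequality.

Hence $|a|=\kappa/p_A$. The bounded continuous curve $a(t)$ has its limit points in $\{\pm\kappa w_\infty/p_A\}$, so it converges. The same holds for $b(t)$, and (i) and (iii) follow. ∎

### 4.2. Proof of Theorem 4.1

Let $\mathcal U_k$ be the interior of the set of non-Dirac measures satisfying (i)–(iii). It is invariant under translations and dilations. Since $\mu\mapsto\mu_t$ is a semigroup of continuous maps,
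$$
\mu_t\in\mathcal U_k\ \text{ for some }t\quad\Longrightarrow\quad\mu\in\mathcal U_k.\tag{12}
$$
We have to prove that $\mathcal U_k$ is dense.

**Step 1: every measure with exactly two atoms belongs to $\mathcal U_k$.** Let $\mu$ be such a measure, dilated so that $T=2$. Let $\mu^j\to\mu$, and realize these laws by variables $X_0^j\to X_0$ in a common space $H$. Let $A,B$ be the two events on which $X_0$ is constant.

There are events $A_j\subset A$ with $\mathbb P(A_j)\to\mathbb P(A)$ and $\operatorname{diam}X_0^j(A_j)\to0$. Since $X_1^j\to X_1$ in $H$, the first example of Section 1.3 gives
$$
\big|\mathbb E[X_1^j-X_0^j\mid A_j]\big|\longrightarrow\kappa/\mathbb P(A)\ge\kappa .
$$
The same holds for $B$. By Lemma 2.2, $X_1^j$ is constant on each of two disjoint events whose total probability tends to $1$.

Moreover, $r^j(1)\to r(1)>0$, so $T^j>1$ for large $j$. The quotients $\Lambda^j(1)\le r^j(0)-r^j(1)$ are bounded. By Proposition 4.1, $\mu^j$ satisfies (i)–(iii) for large $j$. Since the sequence was arbitrary, $\mu\in\mathcal U_k$.

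**Step 2: a late perturbation.** Let $\mu$ be finitely supported, and suppose that $Z_t\to Z$ with $K(Z)=[a,b]$ a segment. We show that $\mu\in\overline{\mathcal U_k}$. We may assume $m=0$. As in (11), the law of $Z$ is
$$
\zeta=\frac\kappa{|a|}\delta_a+\frac\kappa{|b|}\delta_b+p_0\delta_0,\qquad p_0\ge0 .
$$
The difficulty is that $p_0$ may be positive.

Fix $\varepsilon\in(0,1)$. Let $x(t)$ be the position of a particle with $x(t)/(T-t)\to a$. For $t<T$, consider the initial measure
$$
\mu^{(t)}=(1-\varepsilon)\mu+\varepsilon\delta_{x(t)} .
$$
Up to time $(1-\varepsilon)t$, its flow is explicit: the old particles follow $u\mapsto X_{u/(1-\varepsilon)}$, and the new one is at rest. Indeed, the new particle does not alter the convex hull, because the sets $C_u$ decrease. The integrals of positively $1$-homogeneous functions of the velocity are also unchanged. So the conditions of Lemma 1.1 hold.

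At time $(1-\varepsilon)t$, this flow has reached $(1-\varepsilon)\mu_t+\varepsilon\delta_{x(t)}$. After dilation by $1/(T-t)$, this measure converges as $t\uparrow T$ to
$$
\zeta_\varepsilon=(1-\varepsilon)\zeta+\varepsilon\delta_a .
$$
In the flow issued from $\zeta_\varepsilon$, the atom starting at $b$ has speed $|b|/(1-\varepsilon)$ and reaches $0$ at time $1-\varepsilon$. The atom starting at $a$ has speed strictly less than $|a|/(1-\varepsilon)$, so it has not yet arrived. At that time there are exactly two atoms.

By Step 1 and (12), $\zeta_\varepsilon\in\mathcal U_k$. Since $\mathcal U_k$ is open, (12) then gives $\mu^{(t)}\in\mathcal U_k$ for $t$ near $T$. Finally $W_2(\mu^{(t)},\mu)\le\sqrt\varepsilon\operatorname{diam}C_0$, and $\varepsilon$ is arbitrary.

**Step 3.** Finitely supported measures are dense in $\mathcal P_2(\mathbb R^d)$. By Theorem 3.1(iii), an arbitrarily small displacement of their atoms makes them satisfy the hypothesis of Step 2. Hence $\mathcal U_k$ is dense. ∎

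## Appendix. Proofs of two technical lemmas

### A.1. Proof of Lemma 3.1

Let $\operatorname{sep}(X)$ be the least positive distance between two particles of $X$. By (2), all speeds are at most $v=1/\min_ip_i$. For a large constant $L\ge4v$ and $\tau>0$, define
$$
E^\tau=\{X_0:\ X_\tau\in E,\ \operatorname{sep}(X_\tau)\ge L\tau\}.
$$
We first show that $E^\tau$ is negligible whenever $E$ is.

Fix $\mathcal Q$, and let $F$ be the set of $X_0\in E^\tau$ with $X_\tau\in U_{\mathcal Q}$. Take $X_0,\tilde X_0\in F$ with $X_0-\tilde X_0\in H_{\mathcal Q}$. During $[0,\tau]$, in both solutions, particles of different classes remain at distance at least $L\tau/2$.

By (2), for a class $Q$, the sum $\sum_{i\in Q}p_iV_t(i)$ is the integral of $y\,\nu(dy)$ over the directions whose maximizer belongs to $Q$. Suppose that a direction $y$ has this property for one solution and not for the other. Then, for some $i\in Q$ and $j\notin Q$, the numbers $y\cdot(x_i-x_j)$ and $y\cdot(\tilde x_i-\tilde x_j)$ have opposite signs in the weak sense. Hence
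$$
|y\cdot(x_i-x_j)|=O(\|X_t-\tilde X_t\|)=O(\|X_0-\tilde X_0\|).
$$
These directions have $\nu$-measure $O(\|X_0-\tilde X_0\|/(L\tau))$. So the orthogonal projection of $V_t-\tilde V_t$ onto $H_{\mathcal Q}$ obeys the same bound. The constants depend only on the masses and on $\nu$. Integrating in time and taking $L$ large, we obtain
$$
\|(X_\tau-\tilde X_\tau)-(X_0-\tilde X_0)\|\le\tfrac12\|X_0-\tilde X_0\| .
$$

Each slice of $F$ parallel to $H_{\mathcal Q}$ is thus a Lipschitz image of a subset of $E\cap U_{\mathcal Q}$, and so is null. The set $F$ meets $U_{\mathcal Q'}$ only if $\mathcal Q'$ refines $\mathcal Q$, and in that case $H_{\mathcal Q}\subset H_{\mathcal Q'}$. By Fubini's theorem, $F$ is negligible. Taking the union over $\mathcal Q$, so is $E^\tau$.

Now let $X_t\in E$. On $[0,t]$, the function $u\mapsto\operatorname{sep}(X_u)$ is positive and right-continuous. It is continuous except at the finitely many merging times. Enclose these times in short intervals with rational endpoints, and subdivide the rest finely. This gives rational times $0=u_0<\dots<u_l=t$ such that
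$$
\operatorname{sep}(X_{u_j})\ge L\tau_j,\qquad\tau_j=u_j-u_{j-1}.
$$
Thus $X_0\in(\cdots(E^{\tau_l})^{\tau_{l-1}}\cdots)^{\tau_1}$. There are countably many such sets, and all of them are negligible. ∎

### A.2. Proof of Lemma 3.2

At a configuration of distinct points, (2) determines the subgradient uniquely. So the convex function $J$ is $C^1$ there, with
$$
\partial_{x_i}J=\int y\,f(y)\prod_{j\ne i}\mathbf 1_{\{y\cdot(x_i-x_j)\ge0\}}\,\sigma(dy).
$$
If no three points are collinear, the vectors $x_i-x_j$, $j\ne i$, are pairwise linearly independent. It therefore suffices to show that, for $g$ continuous,
$$
\Phi(u_1,\dots,u_l)=\int g(y)\prod_j\mathbf 1_{\{u_j\cdot y\ge0\}}\,\sigma(dy)
$$
is $C^1$ where the $u_j$ are nonzero and pairwise linearly independent.

The function $g\prod_{j\ge2}\mathbf 1_{\{u_j\cdot y\ge0\}}$ is bounded. It is continuous at $\mathcal H^{d-2}$-almost every point of $\mathbb S\cap u_1^\perp$. Moving the boundary of the first hemisphere therefore gives
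$$
\partial_{u_1}\Phi=\frac1{\mathcal H^{d-1}(\mathbb S)\,|u_1|}\int_{\mathbb S\cap u_1^\perp}y\,g(y)\prod_{j\ge2}\mathbf 1_{\{u_j\cdot y\ge0\}}\,\mathcal H^{d-2}(dy).
$$
This expression is continuous in $(u_1,\dots,u_l)$ by dominated convergence. The other partial derivatives are treated in the same way.

Finally, $J(X)$ is a constant multiple of
$$
\int_{|y|\le1}\max_i(x_i\cdot y)\,f(y/|y|)\,dy .
$$
This is a difference of volumes of fibers of globally subanalytic families. By [CLR], such volumes are polynomials in globally subanalytic functions and their logarithms. Hence $J$ is definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [DM]. ∎
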